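# A CONVEXITY CRITERION FOR CIRCULANT EMBEDDING WITH BOUNDED PADDING IN EVERY DIMENSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dietrich and Newsam proved that a convex, decreasing, nonnegative correlation sequence on $m+1$ equispaced points has a nonnegative definite circulant embedding of size $2m$, and they asked for a counterpart in higher dimensions. We give one for continuous isotropic correlations $\varphi(|x|)$ on a cubic grid of $(m+1)^d$ points. Suppose that $\varphi$ is convex and valid in $\mathbb R^{d+2}$, or that $\varphi$ is a scale mixture of overlap functions of $d$-dimensional balls. Then a nonnegative definite embedding with $2M$ points per side exists for every $M\ge C_dm$, where $C_d$ depends on the dimension alone. The second class is that of Dietrich and Newsam when $d=1$. For this class in dimensions two and three the embedding is explicit, and $2M\ge(1+2\sqrt d)m$ suffices. For $d\ge2$, validity in $\mathbb R^{d+2}$ cannot be weakened to validity in $\mathbb R^{d+1}$, and $C_d$ cannot be $1$. Among all functions valid in $\mathbb R^{d+2}$, we characterize those for which $M/m$ can be kept bounded over all meshes and length scales.

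**Key words.** circulant embedding, Gaussian random fields, exact simulation, Pólya criterion, geostatistics

**AMS subject classifications.** 60G60, 65C05, 42A82, 86A32

## 1. Introduction

A stationary Gaussian field on a regular grid can be sampled exactly with the FFT once its covariance matrix has been embedded in a nonnegative definite block circulant matrix (Davies and Harte [5]; Wood and Chan [16]; Dietrich and Newsam [6]). If the grid has $m+1$ points per side in $d$ dimensions and the circulant has $2M$, a realization costs $O(M^d\log M)$ operations. The efficiency of the method thus rests on the padding ratio $M/m$.

On the line, Theorem 2 of [6] states that $M=m$ suffices for every convex, decreasing, nonnegative sequence. Its strength is its uniformity: neither the mesh nor the correlation length enters. Further one-dimensional criteria are due to Gneiting [7], Craigmile [4], and Coeurjolly and Porcu [3]. In the plane, Dietrich and Newsam found numerically that $M=m$ can fail for each of their standard models. They asked for conditions that guarantee embeddings in higher dimensions, possibly with another rule for filling the circulant. They also asked which other classes of functions behave like the convex ones.

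Later work in higher dimensions has taken three routes. The first enlarges the torus and keeps the correlation function. Graham et al. [10] analyze this for Matérn models, and their sufficient padding grows with the correlation length $l$ and as the mesh is refined.

The second route alters the function beyond the diameter $D$ of the grid. Gneiting et al. [9] attach a compactly supported tail. Moreva and Schlather [13] carry this to three dimensions and allow a constant to be subtracted first. Such tails are certified by criteria of Pólya type, and for the exponential model $e^{-t/l}$ their radius grows with $l$; the quadratic tail, for example, ends at $D+2l$. Smooth windows (Helgason, Pipiras, and Abry [11]; Bachmayr, Cohen, and Migliorati [1]) also cover smoother models. For a Matérn model of fixed smoothness on the unit cube, Bachmayr et al. [2, Theorem 10] show that padding $C(1+l)$ suffices for all meshes.

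The third route changes the target. The intrinsic embedding of Stein [15] reproduces the variogram but gives a nonstationary field. The method of Kutri and Scheichl [12] avoids padding at the price of an error in the covariance.

Our aim is to recover the uniformity of the one-dimensional theorem in every dimension, with exact stationary output. We prove that padding by a constant $C_d$ suffices for $\varphi(|x|)$ in each of two cases.

- The function $\varphi$ is convex on $[0,D]$ and is a valid isotropic correlation in $\mathbb R^{d+2}$ (Theorem 3).
- The function $\varphi$ is a scale mixture of overlap functions of balls in $\mathbb R^d$ (Theorem 4). For $d=1$ this is the theorem of [6]. For $d=2,3$ a closed formula gives every size $2M\ge(1+2\sqrt d)m$ (Theorem 1).

In particular, the exponential, spherical, and power models can be simulated exactly in the plane with one FFT of size $4m\times4m$, whatever the mesh and length scale. Convexity alone is not enough: for $d\ge2$ no constant works for all convex functions valid in $\mathbb R^{d+1}$ (Theorem 6). Among functions valid in $\mathbb R^{d+2}$, one inequality on the spectral density is necessary and sufficient for bounded padding (Theorem 5).

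Compactly supported modifications, the subtraction of a constant, and smooth windows come from the works just cited, and tails of the form (polynomial)$/t$ appear in [15]. The mixtures in the second case were studied by Gneiting [8]. What we add are modifications whose radius is independent of the correlation function, together with lower bounds that hold for every way of filling the circulant.

Section 2 fixes the definitions. Section 3 constructs the embeddings, with one long estimate deferred to the Appendix. Section 4 contains the lower bounds. Section 5 treats the standard models, and section 6 lists what remains open.

## 2. Nonnegative definite embeddings and cut-offs

The grid is $\Omega=\Delta\{0,\dots,m\}^d$, with side $L=m\Delta$ and diameter $D=\sqrt d\,L$. The covariance $r(x)=\varphi(|x|)$ is continuous and nonnegative definite on $\mathbb R^d$; we do not insist that $\varphi(0)=1$. The spectral density of an integrable function $g$ is $\tilde g(\xi)=(2\pi)^{-d}\int g(x)e^{-i\xi\cdot x}dx$. The letters $c$ and $C$ denote positive constants that may change from line to line.

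An *embedding of size* $2M$, with $M\ge m$, is a real even function $s$ on $\mathbb Z^d$ that is $2M$-periodic in each coordinate and satisfies $s(k)=r(\Delta k)$ whenever $\max_i|k_i|\le m$. It is the first row of a block circulant matrix that contains the covariance matrix of the field on $\Omega$. It is nonnegative definite when its discrete Fourier transform is nonnegative. We write $M_0$ for the least $M$ that admits such an embedding, with $M_0=\infty$ if there is none.

A *cut-off of radius* $\rho\ge D$ is a representation

$$r(x)=c_*+\psi(x)\qquad(|x|\le D),$$

where $c_*\ge0$ and $\psi$ is a real continuous nonnegative definite function on $\mathbb R^d$ that vanishes for $|x|\ge\rho$.

**LEMMA 1.** *A cut-off of radius $\rho$ gives a nonnegative definite embedding of every size $2M\ge(1+\rho/L)m$.*

*Proof.* Put

$$s(k)=c_*+\sum_{n\in\mathbb Z^d}\psi\big(\Delta(k+2Mn)\big).\tag{1}$$

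If $\max_i|k_i|\le m$ and $n\ne0$, then $\Delta|k+2Mn|\ge2M\Delta-L\ge\rho$. Hence $s(k)=r(\Delta k)$. The discrete Fourier transform of the sum in (1) consists of values of the trigonometric polynomial $\sum_k\psi(\Delta k)e^{-ik\cdot\omega}$, which is nonnegative because $\psi$ is nonnegative definite. The constant adds $(2M)^dc_*$ at frequency zero. □

We use two classes of functions. Let $\Phi_k$ consist of the continuous $\varphi$ for which $\varphi(|x|)$ is nonnegative definite on $\mathbb R^k$. Put $j_k(t)=E\cos(tU_1)$, where $U$ is uniform on the unit sphere of $\mathbb R^k$. By Schoenberg's theorem [14], the members of $\Phi_k$ are the functions $\int j_k(\tau t)\,dF(\tau)$ with $F$ a finite nonnegative measure on $[0,\infty)$. When $k=d+2$, the first $d$ coordinates of $U$ are uniform in the unit ball. Therefore $\varphi\in\Phi_{d+2}$ exactly when

$$r(x)=c_0+\int_{\mathbb R^d}e^{i\omega\cdot x}f(|\omega|)\,d\omega\tag{2}$$

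with $c_0\ge0$ and $f$ nonnegative and nonincreasing. We take $f$ left continuous.

The second class is built from Euclid's hat

$$h_d(t)=\kappa_d\int_{\min(t,1)}^1(1-u^2)^{(d-1)/2}du,\qquad h_d(0)=1.$$

This is the normalized volume common to two balls of unit diameter whose centers are $t$ apart, so it belongs to $\Phi_d$. As in [8], but allowing a constant term, let $H_d$ consist of the functions

$$\varphi(t)=c_0+\int_{(0,\infty)}h_d(t/a)\,dG(a),\tag{3}$$

with $c_0\ge0$ and $G$ a finite nonnegative measure. All of these are convex, decreasing, and nonnegative, and $H_1$ contains every continuous function with those three properties.

## 3. Embeddings with bounded padding

If $\varphi\in H_1$, then $(\varphi-\varphi(D))_+$ is again in $H_1$. This is a cut-off of radius $D=L$, and Lemma 1 gives $M=m$. Since a convex, decreasing, nonnegative sequence interpolates to a member of $H_1$, we recover Theorem 2 of [6].

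In higher dimensions this truncation fails, because the triangle function is no longer nonnegative definite. In dimensions two and three it can be replaced by

$$\lambda(t)=\begin{cases}\dfrac43-t,&0\le t\le1,\\[4pt] \dfrac{(2-t)^2}{3t},&1\le t\le2,\\[4pt] 0,&t\ge2.\end{cases}$$

**THEOREM 1.** *Let $d=2$ or $3$, let $\varphi\in H_d$, and put $g=-\varphi'(2D)$. Define $c_*=\varphi(2D)+2gD/3$ and*

$$\psi(x)=\varphi(t)-\varphi(2D)-g\,(2D-t)+gD\,\lambda(t/D),\qquad t=|x|\le2D,\tag{4}$$

*with $\psi=0$ elsewhere. This is a cut-off of radius $2D$. Hence (1) is a nonnegative definite embedding whenever $2M\ge(1+2\sqrt d)m$.*

*Proof.* Clearly $c_*\ge0$, and $\psi=r-c_*$ for $t\le D$. It remains to prove that $\psi$ is nonnegative definite.

We begin with $\lambda$. The function $y(t)=t\lambda(t)$ is continuously differentiable and vanishes at $0$ and beyond $2$. Its second derivative is $-2$ on $(0,1)$ and $2/3$ on $(1,2)$. Two integrations by parts give, for $u=|\omega|>0$,

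$$\int_{\mathbb R^3}\lambda(|x|)e^{-i\omega\cdot x}dx=\frac{4\pi}{u}\int_0^2y(t)\sin ut\,dt=\frac{16\pi}{3}\,\frac{(1-\cos u)^2}{u^4}\ge0 .$$

Thus $\lambda\in\Phi_3\subset\Phi_2$.

For the other terms of (4), put $b=2D$ and $p=(d-1)/2$. By (3), for $0<t\le b$,

$$-\varphi'(t)-g=\kappa_d\int a^{-d}\Big[(a^2-t^2)_+^p-(a^2-b^2)_+^p\Big]dG(a).\tag{5}$$

We claim that each bracket is a nonnegative mixture of the functions $(z-t^2)_+^p$ with $0<z\le b^2$. This is clear if $a\le b$. If $a>b$ and $d=3$, the bracket equals $b^2-t^2$. If $a>b$ and $d=2$, use the elementary integral

$$\frac1{\sqrt{a^2-u}}=\int_u^{b^2}\frac{k(z)\,dz}{\sqrt{z-u}}\quad(u<b^2),\qquad k(z)=\frac{\sqrt{a^2-b^2}}{\pi(a^2-z)\sqrt{b^2-z}} .$$

Integration over $t^2<u<b^2$ shows that the bracket equals $\int_0^{b^2}(z-t^2)_+^{1/2}k(z)\,dz$. This proves the claim.

Now integrate (5) from $t$ to $b$. It follows that $\varphi(t)-\varphi(b)-g(b-t)$, continued by zero beyond $b$, is a nonnegative mixture of the functions $h_d(t/a)$ with $a\le b$. The mixing measure is finite because the value at $t=0$ is finite. So $\psi$ is a sum of two nonnegative definite functions. □

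For functions outside $H_d$ we work with the spectral density. For nonconstant $\varphi\in\Phi_{d+2}$, define a length $W=W(D)\ge D$ by

$$W^2=\int_0^{1/D}t^{d+1}f(t)\,dt\Big/\int_0^{1/D}t^{d+3}f(t)\,dt.\tag{6}$$

**THEOREM 2.** *Let $\varphi\in\Phi_{d+2}$ be nonconstant, and suppose that $f(t/2)\le Kf(t)$ for all $t\ge1/W$. Then $r$ has a cut-off of radius $CW$ with*

$$\tilde\psi(\xi)\ge c\,f\big(\max(|\xi|,1/W)\big).$$

*The constants $c$ and $C$ depend only on $d$ and $K$.*

The proof is in the Appendix. The radius is a bounded multiple of $D$ under the following condition.

**COROLLARY 1.** *Let $\varphi\in\Phi_{d+2}$, and suppose that*

$$\int_0^tu^{d+1}f(u)\,du\le B\,t^{d+2}f(t)\tag{7}$$

*for all $t\ge1/D$. Then $r$ has a cut-off of radius $CD$ with $\tilde\psi(\xi)\ge cf(\max(|\xi|,1/D))$. The constants depend only on $d$ and $B$.*

*Proof.* A constant $\varphi$ needs only $\psi=0$. Otherwise rescale so that $D=1$. The numerator in (6) is at most $Bf(1)$, and the denominator is at least $f(1)/(d+4)$. Hence $W^2\le(d+4)B$.

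For $t\ge1/W$ put $t'=\max(t,1)$, so that $t\le t'\le Wt$. Monotonicity of $f$ and (7) give

$$\frac{(t/2)^{d+2}}{d+2}f(t/2)\le\int_0^{t'}u^{d+1}f(u)\,du\le B(Wt)^{d+2}f(t).$$

Theorem 2 therefore applies, with $K$ depending only on $d$ and $B$. □

Convexity forces (7) with a universal constant. This yields the main result.

**THEOREM 3.** *For every $d$ there is a constant $C_d$ with the following property. If $\varphi\in\Phi_{d+2}$ is convex on $[0,D]$, then a nonnegative definite embedding of size $2M$ exists for every $m$ and every $M\ge C_dm$.*

*Proof.* By Corollary 1 and Lemma 1, it suffices to prove (7) for $t\ge1/D$ with $B$ depending only on $d$. Rescale so that $t=1$. Then $\varphi$ is convex on $[0,1]$.

Fix a smooth $\eta\ge0$ with integral $1$ and compact support in $(0,1)$. Convexity gives $\int\varphi\,\eta''\ge0$. By (2), this says that

$$\int_{\mathbb R^d}k(|\omega|)f(|\omega|)\,d\omega\ge0,\qquad k(u)=\int j_d(uy)\eta''(y)\,dy=u^2\int j_d''(uy)\eta(y)\,dy.$$

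For $0\le z\le1$ we have $j_d''(z)=-E[U_1^2\cos(zU_1)]\le-(\cos1)/d$. Hence $k(u)\le-u^2(\cos1)/d$ for $u\le1$.

Moreover, $k(|\omega|)$ is a constant multiple of the Fourier transform of $|x|^{1-d}\eta''(|x|)$, which is smooth and compactly supported. So $k(|\omega|)$ is integrable. Since $f$ is nonincreasing,

$$\frac{\cos1}{d}\int_{|\omega|\le1}|\omega|^2f(|\omega|)\,d\omega\le\int_{|\omega|>1}k(|\omega|)f(|\omega|)\,d\omega\le f(1)\int_{\mathbb R^d}\big|k(|\omega|)\big|\,d\omega .$$

This is (7). □

The spectral density of $h_d$ oscillates, so Theorem 3 does not cover $H_d$. The lower bound on $\tilde\psi$ in Corollary 1 leaves enough room for a perturbation argument.

**THEOREM 4.** *After enlarging $C_d$, the conclusion of Theorem 3 also holds for every $\varphi\in H_d$.*

*Proof.* Let $D=1$, and let $a_0\ge\max(4,\kappa_d)$ be a constant to be chosen. The part of (3) with $a\le a_0$ is its own cut-off, of radius $a_0$. Cut-offs can be added, so we may assume that $c_0=0$ and that $G$ is carried by $(a_0,\infty)$. Put

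$$g=\int a^{-1}dG(a),\qquad\varphi_1(t)=\int e^{-\kappa_dt/a}\,dG(a).$$

The function $\varphi_1$ is convex and lies in $\Phi_{d+2}$. The spectral density of $e^{-u|x|}$ is a constant times $u(u^2+|\xi|^2)^{-(d+1)/2}$. By Corollary 1 and the proof of Theorem 3, $\varphi_1$ has a cut-off $c_*+\psi_1$ of radius $C$ with

$$\tilde\psi_1(\xi)\ge cg\,(1+|\xi|)^{-d-1}.$$

Here $c$ and $C$ depend only on $d$, and in particular not on $a_0$.

On $[0,1)$ the difference $h_d(t)-e^{-\kappa_dt}$ is a power series without constant or linear term. It therefore has the form $t^2q_1(t^2)+t^3q_2(t^2)$ with $q_1,q_2$ analytic. Let $\chi$ be smooth and radial, equal to $1$ for $|x|\le1$ and to $0$ for $|x|\ge2$. Put $\psi_2(x)=\chi(x)(\varphi-\varphi_1)(|x|)$.

The weak derivatives of $|x|^3$ up to order $d+1$ are locally integrable. Hence those of $\psi_2$ have $L^1$ norm at most $C\int a^{-2}dG\le Cg/a_0$, and

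$$|\tilde\psi_2(\xi)|\le C(g/a_0)(1+|\xi|)^{-d-1}.$$

If $a_0$ is large in terms of $d$, then $\tilde\psi_1+\tilde\psi_2\ge0$. Thus $c_*+\psi_1+\psi_2$ is a cut-off for $\varphi$, and Lemma 1 applies. □

## 4. Lower bounds on the size of an embedding

We now show that the hypotheses above cannot be relaxed much. Let $\mu$ be the spectral measure of $r$. Call $p$ *admissible* if $p(\omega)=\int u(x)e^{i\omega\cdot x}dx$ for a smooth complex function $u$ with compact support in $(-L,L)^d$. Translation and multiplication by polynomials preserve admissibility.

**LEMMA 2.** *Fix $L$, and suppose that $P=2L\liminf_{m\to\infty}M_0/m$ is finite. Then $r(x)=\int e^{i\omega\cdot x}d\nu(\omega)$ on $[-L,L]^d$ for a finite nonnegative measure $\nu$ on the lattice $(2\pi/P)\mathbb Z^d$. Consequently $\int p\,d\mu\ge0$ for every admissible $p$ that is nonnegative on this lattice.*

*Proof.* Take a subsequence along which $P_m=2M_0\Delta\to P$. The eigenvalues of the embedding define a nonnegative measure $\nu_m$ on $(2\pi/P_m)\mathbb Z^d\cap[-\pi/\Delta,\pi/\Delta)^d$. It has mass $r(0)$, and its Fourier transform equals $r$ at the lags of the grid. Along a further subsequence, $\nu_m$ converges vaguely to a measure $\nu$ on $(2\pi/P)\mathbb Z^d$.

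For $u$ and $p$ as above,

$$\Delta^d\sum_ku(\Delta k)r(\Delta k)=\int\Big(\Delta^d\sum_ku(\Delta k)e^{i\Delta k\cdot\omega}\Big)d\nu_m(\omega).$$

By Poisson summation, the integrand differs from $p$ by $o(1)$ uniformly on the support of $\nu_m$. Since $p$ vanishes at infinity, the limit is $\int ur\,dx=\int p\,d\nu$. This identifies the two continuous functions on the cube. The last assertion follows from $\int ur\,dx=\int p\,d\mu$. □

The next proof and the Appendix use one fixed test function. Let $b\ge0$ be smooth and radial, supported in $|x|\le1/(4\sqrt d)$, with $\int b^2=1$. Put

$$w=b*b,\qquad v=\tilde w.\tag{8}$$

Then $w(0)=1$, and $v$ is a rapidly decreasing probability density. Since $b\ge0$ and $\cos(\xi\cdot x)\ge\cos(1/4)$ on its support when $|\xi|\le1$, we have $v\ge c$ on the unit ball. When $D=1$, the function $v$ is admissible.

**THEOREM 5.** *Let $\varphi\in\Phi_{d+2}$ be nonconstant.*

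(a) *For every $L$, $\ \liminf_{m\to\infty}M_0/m\ge c\,W/D$, where $c$ depends only on $d$.*

(b) *The ratio $M_0/m$ is bounded over all $L$ and $m$ if and only if (7) holds for some $B$ and all $t>0$.*

*Proof.* Rescale so that $D=1$. We may assume that $P$ in Lemma 2 is finite. For $0<\delta\le2\pi/P$, the admissible function $|\omega|^2(|\omega|^2-\delta^2)v(\omega)$ is nonnegative on the lattice and vanishes at the origin. Hence

$$\int|\omega|^2(|\omega|^2-\delta^2)\,v(\omega)f(|\omega|)\,d\omega\ge0.\tag{9}$$

Take $\delta=2\pi/P$. By monotonicity of $f$,

$$c\,\delta^2\int_{|\omega|\le1}|\omega|^2f\le\int|\omega|^4vf\le C\int_{|\omega|\le1}|\omega|^4f+Cf(1)\le C\int_{|\omega|\le1}|\omega|^4f .$$

Thus $P\ge cW$, which proves (a).

In (b), sufficiency follows from Corollary 1 and Lemma 1. Conversely, if $M_0/m$ is bounded, then (9) holds with a fixed $\delta\le1$ for every rescaling of $\varphi$. The integrand is nonpositive for $|\omega|\le\delta$, and it is at most $-c\delta^2|\omega|^2f$ for $|\omega|\le\delta/2$. The integral over $|\omega|>\delta$ is at most $Cf(\delta)$. Undoing the rescaling gives

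$$\int_0^{t/2}u^{d+1}f(u)\,du\le Ct^{d+2}f(t)\qquad(t>0).$$

Since $f$ is nonincreasing, the integral over $(0,t)$ is at most $2^{d+2}$ times the left side. This is (7). □

Under the hypothesis of Theorem 2, the best padding on fine meshes is therefore of exact order $W/D$, with constants depending only on $d$ and $K$. We turn next to the two additional dimensions required in Theorem 3.

**THEOREM 6.** *Let $d\ge2$ and $L=1$. For every $C_0$ there is a convex, decreasing, nonnegative $\varphi\in\Phi_{d+1}$ with $\liminf_{m\to\infty}M_0/m>C_0$.*

*Proof.* We construct convex functions whose spectral densities have a sharp edge at a high frequency. Let $\varphi_0(t)=\int_1^\infty u^{-9/4}e^{-ut}du$. Then

$$\varphi_0''(t)=t^{-3/4}\int_t^\infty y^{-1/4}e^{-y}dy\ge c\,t^{-3/4}e^{-2t}.$$

By the standard Bessel asymptotics, $j_{d+1}(u)$ and its first two derivatives are $O((1+u)^{-d/2})$. As $d\ge2$, they are at most $Cu^{-3/4}$ in modulus. So for $N\ge1$, the second derivative of $e^{-t^2}j_{d+1}(Nt)$ is at most $CN^{5/4}t^{-3/4}e^{-2t}$ in modulus. For a suitable constant $B_d$, the function $B_dN^{5/4}\varphi_0(t)+e^{-t^2}j_{d+1}(Nt)$ is therefore convex.

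Take $N=n^3$ and replace $t$ by $t/n$ to obtain

$$\varphi_n(t)=B_d\,n^{15/4}\varphi_0(t/n)+e^{-t^2/n^2}j_{d+1}(n^2t),\qquad n\ge1.\tag{10}$$

These functions lie in $\Phi_{d+1}$. They are convex and tend to zero, so they are decreasing and nonnegative.

Let $\mu_n$ be the spectral measure of $\varphi_n$ on $\mathbb R^d$, and put $\omega_n=(n^2,0,\dots,0)$. We claim that if $p_n\to p$ in the Schwartz space, then

$$n^{2d-1}\int p_n(\omega-\omega_n)\,d\mu_n(\omega)\longrightarrow c\int_{\xi_1<0}p(\xi)\,|\xi_1|^{-1/2}d\xi .\tag{11}$$

The first term of (10) has mass $O(n^{15/4})$ and spectral density at most $Cn^{11/4}|\omega|^{-d-1}$. The region $|\omega|<n^2/2$ is negligible by the rapid decay of $p_n$, and the remaining region contributes $O(n^{-1/4})$.

In the second term, the Gaussian factor convolves $p_n$ with an approximate identity, which does not change its limit. The factor $j_{d+1}(n^2|x|)$ has spectral density $cn^{2-2d}(n^4-|\omega|^2)^{-1/2}$ on $|\omega|<n^2$. At $\omega=\omega_n+\xi$ this equals $cn^{1-2d}|\zeta|^{-1/2}$ on $\zeta<0$, where $\zeta=\xi_1+|\xi|^2/(2n^2)$. The region $|\xi|>n^2/2$ is again negligible. On the rest, the substitution $\xi_1\mapsto\zeta$ has derivative in $[1/2,3/2]$ and tends to the identity. Dominated convergence gives (11).

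Suppose now that $\liminf M_0/m\le C_0$ for every $\varphi_n$. Lemma 2 provides lattices with spacings $\delta_n\in[\pi/C_0,\pi]$. Choose $a_n\in[-2\delta_n,-\delta_n]$ with $n^2+a_n\in\delta_n\mathbb Z$. Along a subsequence, $\delta_n\to\delta>0$ and $a_n\to a\le-\delta$.

Let $Q$ be the space of Fourier transforms of functions in $C_c^\infty(-1/2,1/2)$. For nonzero $q_1,\dots,q_d\in Q$, put

$$p_n(\xi)=(\xi_1-a_n)(\xi_1-a_n-\delta_n)\prod_{i=1}^d|q_i(\xi_i)|^2 .$$

Then $p_n(\omega-\omega_n)$ is admissible and nonnegative on $\delta_n\mathbb Z^d$. Lemma 2 and (11) yield

$$\int_{-\infty}^0(y-a)(y-a-\delta)\,|q(y)|^2\,|y|^{-1/2}dy\ge0\qquad(q\in Q).\tag{12}$$

However, $Q$ is dense in $L^2((-\infty,0),\varpi)$ for the weight $\varpi(y)=(1+y^2)|y|^{-1/2}$. To see this, let $g$ be orthogonal to $Q$, and let $q_0\ne0$ be the transform of a function in $C_c^\infty(-1/4,1/4)$. The function

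$$z\mapsto\int_{-\infty}^0\overline{g(y)}\,q_0(y)\,\varpi(y)\,e^{izy}dy$$

is continuous for $\operatorname{Im}z\le0$, holomorphic for $\operatorname{Im}z<0$, and zero on $(-1/4,1/4)$. By Schwarz reflection it vanishes identically. Since $q_0$ has isolated zeros, $g=0$.

So (12) extends to the indicator function of $[a,a+\delta]$. For that function the integral is negative, a contradiction. □

Finally, some padding is unavoidable beyond the line, as the experiments in [6] suggest.

**PROPOSITION 1.** *If $d\ge2$ and $\varphi(t)=e^{-t}$, then $\liminf_{m\to\infty}M_0/m>1$ for every $L$.*

*Proof.* Otherwise Lemma 2 applies with $P=2L$. Then $g(t)=\int_{[-L,L]^{d-1}}r(t,x')\,dx'$ equals $\sum_{k\ge0}g_k\cos(\pi kt/L)$ on $[-L,L]$, with all $g_k\ge0$. Comparison term by term gives $g(L-\epsilon)-g(L)\le g(0)-g(\epsilon)$. The left side is at least $c\epsilon$ for small $\epsilon>0$. The right side is $o(\epsilon)$ by dominated convergence, because $r$ is Lipschitz and $\partial_1r(0,x')=0$ for $x'\ne0$. This is a contradiction. □

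## 5. Embeddings of standard correlation models

A continuous, decreasing, nonnegative $\varphi$ that is differentiable on $(0,\infty)$ belongs to $H_3$ exactly when $-\varphi'(\sqrt u)$ is convex in $u$ (see [8]). Indeed, a convex function that tends to zero is a nonnegative mixture of the functions $(a^2-u)_+$.

The three models to which [6] applies its convexity theorem all pass this test. They are the exponential model $e^{-t}$, the spherical model $h_3$, and the power model $(1-t)_+^\gamma$ with $\gamma\ge2$. By Theorem 1, for every mesh and length scale, formulas (1) and (4) embed them with $2M=4m$ in the plane and with any $2M\ge4.47m$ in space. The planar statement also holds for the circular model $h_2$.

Completely monotone functions are mixtures of exponentials. They satisfy Theorem 1 for $d=2,3$ and Theorem 3 for every $d$. Examples are $\exp(-t^\alpha)$ and $(1+t^\alpha)^{-\beta}$ for $0<\alpha\le1$ and $\beta>0$. No integrability at infinity is required.

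A cut-off of bounded radius must in general leave the class $H_3$. Suppose that $\psi\in H_3$ agrees with $e^{-t/l}-c_*$ on $[0,D]$. The convex function $-\psi'(\sqrt u)$ lies above its left tangent at $u=D^2$, so it is positive for $u<D^2+2Dl$. Any tail certified by this criterion therefore has radius at least $(D^2+2Dl)^{1/2}$, whatever constant is subtracted. The function (4) has radius $2D$ for all $l$.

Theorem 5 also settles models that are not convex. The powered exponential with $1<\alpha<2$ and the Matérn model with smoothness $\alpha/2<1$ are valid in every dimension and have $f(t)\asymp(1+t)^{-d-\alpha}$. They satisfy (7), so their padding is bounded by a constant depending only on $d$ and $\alpha$.

The Gaussian and Whittle models, which were the exceptions in the one-dimensional experiments of [6], both violate (7). For the Whittle model with length scale $l$, the density is proportional to $(1+l^2t^2)^{-1-d/2}$. Then (6) gives $W/D\asymp(\log(2+l/D))^{1/2}$, and this is the order of the best padding on fine meshes.

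## 6. Discussion

The convexity theorem of Dietrich and Newsam extends to every dimension if one allows a fixed amount of padding and assumes that the convex function lies in $\Phi_{d+2}$ or in $H_d$. Proposition 1 shows that the padding is needed, and Theorem 6 shows that some hypothesis beyond convexity and validity is needed.

The restriction to cubic grids is only notational. On a rectangular grid of diameter $D$, the proof of Lemma 1 requires each period to exceed the corresponding side by at least $\rho$. Sums and products of cut-offs are again cut-offs, with the larger of the two radii, so nested and product models are covered too.

Several questions remain. We have not computed the constants in Theorems 2–4, and only Theorem 1 gives a ready-made formula. For $H_2$ and $H_3$, the best asymptotic padding ratio is greater than $1$ and at most $\frac12+\sqrt d$; we do not know its value. It would also be useful to have a criterion like (7) for spectral densities that are not radial or not monotone.

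## Appendix

We prove Theorem 2. The idea is to move the lowest frequencies into the constant, taper the rest, and repair the error on the unit ball by terms with small spectral density. Constants depend only on $d$ and $K$.

Rescale so that $D=1$, and put

$$I_k=\int_{|\omega|\le1}|\omega|^kf(|\omega|)\,d\omega,\qquad\sigma=1/W=(I_4/I_2)^{1/2}\le1,\qquad f_\sigma(\xi)=f(\max(|\xi|,\sigma)).$$

By Hölder's inequality, $\log I_k$ is convex in $k$. Hence

$$\sigma^2I_{k-2}\le I_k,\qquad\sigma^{k-2}I_2\le I_k\qquad(k\ge4).\tag{A1}$$

Fix an integer $n\ge4$ with $2^n\ge K$, and put $J=n+1$. Iterating the hypothesis gives

$$f(t)\le C(u/t)^nf(u)\qquad(\sigma/2\le t\le u).\tag{A2}$$

Let $\rho=AW$, where $A\ge4$ will be chosen last. Take $w$ and $v$ from (8), put $\beta=\int|\xi|^2v(\xi)\,d\xi$, and take $\chi$ as in the proof of Theorem 4.

*The main term.* Define $\theta(t)=t^2/(t^2+\beta\rho^{-2})$ for $t\le1$, and $\theta(t)=1$ for $t>1$. With $\theta$ and $f$ evaluated at $|\omega|$, set

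$$c_*=c_0+\int(1-\theta)f\,d\omega\ge0,\qquad\psi_0(x)=w(x/\rho)\int e^{i\omega\cdot x}\theta f\,d\omega .$$

Then $\tilde\psi_0$ is the convolution of $\theta f$ with $\rho^dv(\rho\,\cdot)$. At least half of the ball $|\omega-\xi|\le1/\rho$ lies in $|\omega|\ge1/(2\rho)$. On that part, $\theta\ge(1+4\beta)^{-1}$ and $|\omega|\le2\max(|\xi|,\sigma)$. Therefore

$$\tilde\psi_0(\xi)\ge cf_\sigma(\xi),\tag{A3}$$

with $c$ independent of $A$.

Put $u(x)=\rho^2(1-w(x/\rho))$. On $|x|\le2$, both $u$ and its gradient are bounded uniformly in $\rho$, and its derivatives of order $i\ge2$ are $O(\rho^{2-i})$. Since $1-\theta=\theta\beta\rho^{-2}t^{-2}$ for $t\le1$, averaging over spheres gives $r-c_*-\psi_0=e_0+e_1$, where

$$e_0(x)=\rho^{-2}\int_{|\omega|\le1}\theta\,E_{|\omega|}(x)\,f\,d\omega,\qquad e_1(x)=\rho^{-2}u(x)\int_{|\omega|>1}e^{i\omega\cdot x}f\,d\omega,$$

$$E_t(x)=\beta\,\frac{j_d(t|x|)-1}{t^2}+j_d(t|x|)\,u(x).$$

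*The high frequencies.* The spectral density of $\chi u$ is at most $C(1+|\xi|)^{-n-d-1}$ in modulus. For $|\omega|>1$, monotonicity and (A2) give $f(|\omega|)\le C(1+|\xi-\omega|)^nf_\sigma(\xi)$. By convolution, and since $\rho\ge A$,

$$|\widetilde{\chi e_1}(\xi)|\le CA^{-2}f_\sigma(\xi).\tag{A4}$$

*Derivatives of the low-frequency error.* The function $E_t$ is smooth and even, and it vanishes at the origin. Its two summands have quadratic terms $-\beta|x|^2/(2d)$ and $\beta|x|^2/(2d)$, which cancel; this is the reason for the choice of $\theta$. So all derivatives of $e_0$ of order at most three vanish at the origin.

Derivatives of $j_d(t|x|)$ of order $i$ are bounded by $t^i$. By Leibniz's rule, the derivatives of $E_t$ of order $k$, for $4\le k\le J$, are at most $C(t+1/\rho)^{k-2}$ when $t\le1$ and $|x|\le2$. Also $\theta(t)(t+1/\rho)^2\le Ct^2$ for $t\le1$. With (A1) we obtain, for $|\alpha|=k$ in this range and $|x|\le2$,

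$$|\partial^\alpha e_0(x)|\le C\big(\rho^{-2}I_{k-2}+\rho^{2-k}I_2\big)\le CA^{-2}I_k.\tag{A5}$$

Let $T(x)=\sum_{4\le|\alpha|<J}a_\alpha x^\alpha$ be the Taylor polynomial of $e_0$ of degree $J-1$. By (A5), $|a_\alpha|\le CA^{-2}I_{|\alpha|}$.

*The Taylor terms.* Each degree receives its own window. Let $\gamma$ be the measure on $(0,1]$ with $\gamma([t,1])=f(t)$. If $S_d$ is the area of the unit sphere in $\mathbb R^d$, then $\int\tau^{k+d}d\gamma=(k+d)I_k/S_d$. For $k\ge4$, the part of this integral over $\tau<\sigma/2$ is at most $(\sigma/2)^{k-2}(d+2)I_2/S_d$. By (A1), that is at most a quarter of the whole. Hence

$$Z_k:=\int_{[\sigma/2,1]}\tau^{k+d}d\gamma(\tau)\ge cI_k .$$

Define

$$\chi_k(x)=Z_k^{-1}\int_{[\sigma/2,1]}\chi(\tau x)\,\tau^{k+d}d\gamma(\tau).$$

This function equals $1$ for $|x|\le1$ and vanishes for $|x|\ge4W$.

We claim that

$$\int_{[\sigma/2,1]}(1+|\xi|/\tau)^{-J}d\gamma(\tau)\le Cf_\sigma(\xi).\tag{A6}$$

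If $|\xi|\le\sigma$, the total mass is $f(\sigma/2)\le Kf(\sigma)$. If $|\xi|>\sigma$, the range $\tau\ge|\xi|$ has mass at most $f(|\xi|)$. For $i\ge0$, the part of $[\sigma/2,1]$ with $2^{-i-1}|\xi|\le\tau<2^{-i}|\xi|$ has mass at most $C2^{in}f(|\xi|)$ by (A2), and the integrand there is at most $2^{-iJ}$. Summing over $i$ proves (A6).

For $|\alpha|=k$, the spectral density of $x^\alpha\chi(\tau x)$ is at most $C\tau^{-k-d}(1+|\xi|/\tau)^{-J}$ in modulus. By (A6), that of $x^\alpha\chi_k(x)$ is at most $Cf_\sigma(\xi)/I_k$. The function $T_*(x)=\sum_\alpha a_\alpha x^\alpha\chi_{|\alpha|}(x)$ therefore equals $T$ on the unit ball and satisfies

$$|\widetilde{T_*}(\xi)|\le CA^{-2}f_\sigma(\xi).\tag{A7}$$

*The remainder.* Taking $|\xi|=1$ in (A6) gives $I_J\le CZ_J\le Cf(1)$. By (A5) and Taylor's theorem, all derivatives of $e_0-T$ up to order $J$ are at most $CA^{-2}f(1)$ on $|x|\le2$. So $R=\chi\,(e_0-T)$ satisfies

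$$|\tilde R(\xi)|\le CA^{-2}f(1)(1+|\xi|)^{-J}\le CA^{-2}f_\sigma(\xi),\tag{A8}$$

where the last step uses (A2).

Finally put $\psi=\psi_0+\chi e_1+T_*+R$. This function is real, even, and continuous. It equals $r-c_*$ on the unit ball and vanishes for $|x|\ge AW$. By (A3), (A4), (A7), and (A8),

$$\tilde\psi\ge(c-CA^{-2})f_\sigma .$$

Choose $A$ so that $CA^{-2}\le c/2$. A continuous, compactly supported function with nonnegative Fourier transform is nonnegative definite, so $c_*+\psi$ is the required cut-off. □
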